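# When Do Faithfulness Principles and Infidelity Agree? A Classification of Optimal Taylor Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribution methods are judged in two ways. Principles prescribe how interaction effects should be shared among input variables, while metrics such as infidelity test whether the scores predict the response of the model to perturbations. We determine exactly when the two agree, for symmetric methods that allocate Taylor interactions in fixed ratios and for real-valued perturbations with arbitrary dependence. First, consider a method that gives nothing to unrelated variables and whose ratios grow at most exponentially. If it minimizes infidelity, even in a limit, then it is a unique mixture of gradients, single-variable occlusions and regression slopes under i.i.d. masks. Second, a method is both faithful and optimal if and only if it is assembled from Integrated Gradients and natural exponential families of masks, each with Lebesgue measure on its natural parameter. Third, such a method determines the metric that it minimizes exactly, if there is one. The Shapley kernel is the Bernoulli case of this classification.

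## 1 Introduction

The decisions of a deep neural network (DNN) are hard to read from its parameters. Attribution methods explain a decision by giving each input variable a score. Different methods give different scores, so one needs a way to choose among them.

Deng et al. [1] wrote fourteen attribution methods as allocations of the Taylor interaction effects of the DNN. They called an allocation faithful if it obeys three principles: it covers the whole expansion, it gives no effect to an unrelated variable, and it hands out each effect in full. They then compared these principles with the infidelity metric of Yeh et al. [2]. In their experiments, faithful methods tended to have low infidelity, but low infidelity did not imply faithfulness.

There is *no theory of this partial agreement* beyond binary masks, where the Shapley value is known to minimize a weighted squared error [3], [4]. Binary masks cannot see the degrees in a Taylor interaction. Once degrees are visible, the symmetric faithful allocations form an infinite-dimensional family, and so do the perturbation distributions. We ask which members of the first family are selected by a member of the second, and by which one.

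| Work | Perturbations | Result |
|---|---|---|
| [3], [4] | binary | the Shapley value is a minimizer |
| [5] | binary | it is the only minimizer with the Shapley axioms |
| [2], [6] | real-valued | several given methods are minimizers |
| This paper | real-valued | all symmetric faithful minimizers, and their metrics |

*Table 1. Results that connect attribution methods with approximation error.*

As a toy example, consider the interaction $x_1^2x_2$. The Shapley value gives $1/2$ of it to $x_1$. Integrated Gradients [7] allocates in proportion to degrees and gives $2/3$. Allocating in proportion to squared degrees gives $4/5$. All three rules are faithful, yet infidelity treats them differently. The first is an exact minimizer among complete attributions. The second is a limit of minimizers but never an exact one. The third is not even a limit.

This paper makes three contributions.

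- We prove that optimizing infidelity produces only three kinds of symmetric allocation without unrelated shares: gradients, occlusions and i.i.d. regression slopes (Theorem 1).
- We classify the allocations that are both faithful and optimal. Faithfulness removes the occlusions and forces the masks into exponential families (Theorem 2).
- We identify the perturbation distributions that select these allocations (Theorem 3).

No symmetry, independence or boundedness is assumed of the perturbations.

## 2 Related work

### 2.1 Attribution methods as minimizers

**Binary masks.** Charnes et al. [3] obtained the Shapley value by constrained least squares, which underlies KernelSHAP [4]. Tsai et al. [5] showed that the Shapley axioms single out one weighted regression index at each interaction order. Faigle and Grabisch [8] noted that every linear value solves some least-squares problem if the objective is unrestricted. The form of the metric therefore matters.

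**Real-valued perturbations.** The closest work is that of Yeh et al. [2]. They computed the minimizer of infidelity and recovered the gradient, Occlusion-1 and the Shapley value from particular perturbations. Han et al. [6] recovered further methods by also varying the loss. These works give examples, whereas we prove a converse.

### 2.2 Representing attribution methods

Under a positivity axiom, linear and complete methods that ignore dummy variables are averages of path methods [9], [10]. We assume no positivity. Owen [11] expressed the Shapley value as a path integral through Bernoulli laws, and other paths through distributions are used in [12].

Several of our ideas have precedents. Dubey et al. [13] represented semivalues as mixtures over Bernoulli laws, in the manner of de Finetti. The shape of Theorem 1 was suggested by the Lévy–Khintchine formula and by Bertoin's decomposition of fragmentations into erosion and dislocation [14]. Diaconis and Ylvisaker [15] characterized conjugate priors by linear regression *within a given* exponential family, whereas in Theorem 2 the family is part of the conclusion. The flow argument in its proof is an elementary instance of the superposition principle for continuity equations [16].

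## 3 Unifying optimal attribution methods

### 3.1 Preliminaries: allocation rules and infidelity

Fix a model $f$, an input $x$ and a baseline $b$. A *mask* is a vector $z\in\mathbb R^n$. The Taylor effects $I(\kappa)$ of [1] are the coefficients of the masked model:

$$F(z)=f\big(b+z\odot(x-b)\big)=F(\mathbf 0)+\sum_{\kappa\ne0}I(\kappa)\,z^\kappa .$$

We test methods on polynomial $F$. This determines all allocation ratios and avoids questions of convergence.

**Allocation rules.** A *rule* is a family of real ratios $w_{i,\kappa}$, indexed by $i\ge1$ and nonzero finitely supported degree vectors $\kappa$. Its scores are

$$a_i(F)=\sum_\kappa w_{i,\kappa}I(\kappa).$$

The same ratios serve all models and all $n$. Every rule is required to have three properties.

- *Symmetry:* renaming the variables does not change the ratios.
- *No unrelated allocation:* $w_{i,\kappa}=0$ if $\kappa_i=0$.
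- *Normalization:* $a_i(z_i)=1$.

A rule is **faithful** if also $\sum_iw_{i,\kappa}=1$ for every $\kappa$. Equivalently, it is complete: $\sum_ia_i(F)=F(\mathbf 1)-F(\mathbf 0)$. It then obeys all three principles of [1]. A rule is **tame** if $|w_{i,\kappa}|\le CR^{|\kappa|}$ for some $C,R$, where $|\kappa|=\sum_j\kappa_j$.

**Infidelity.** A *mask distribution* is a probability measure $\mu$ on $\mathbb R^n$ with finite moments such that $\int(z-\mathbf 1)(z-\mathbf 1)^\top d\mu$ is invertible. The infidelity of a score vector $v$ is

$$\mathrm{INFD}_\mu(v;F)=\int\big(F(\mathbf 1)-F(z)-v\cdot(\mathbf 1-z)\big)^2\,d\mu(z).$$

This is the metric of [2] in mask coordinates. Let $a^\mu(F)$ be its unique minimizer, and let $a^\mu(F\mid\tau)$ be its unique minimizer subject to $\sum_iv_i=\tau$. Multiplying $\mu$ by a positive constant changes neither.

**Definition.** A rule $a$ is **optimal** if, for every $n\ge2$, there are mask distributions $\mu_1,\mu_2,\dots$ on $\mathbb R^n$ such that $a^{\mu_k}(F)\to a(F)$ for every polynomial $F$ in $n$ variables. It is **split-optimal** if the same holds with $a^{\mu_k}(F\mid\sum_ia_i(F))$ in place of $a^{\mu_k}(F)$.

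A split-optimal rule divides its own total in the best way. Limits are needed even for the known examples. The gradient requires infinitesimal perturbations, and KernelSHAP puts infinite weight on the baseline.

### 3.2 Rewriting optimality as a condition on the ratios

A *contrast* is a finitely supported vector $c$ with $\sum_ic_i=0$.

**Proposition 1.** *(Proof in Appendix A) If a rule is optimal or split-optimal, then for all contrasts $c,c'$ and all polynomials $H$,*

$$c\cdot a\big((c'\cdot z)H\big)=c'\cdot a\big((c\cdot z)H\big),\qquad c\cdot a\big((c\cdot z)H^2\big)\ge0. \tag{1}$$

The metric no longer appears in (1). For example, take $c=e_1-e_3$, $c'=e_2-e_4$ and $H=z^\kappa$ with $\kappa_3=\kappa_4=0$. Then

$$w_{1,\kappa+e_2}-w_{1,\kappa+e_4}=w_{2,\kappa+e_1}-w_{2,\kappa+e_3}. \tag{2}$$

Thus the degree of variable 2 must influence the share of variable 1 exactly as the degree of variable 1 influences the share of variable 2.

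### 3.3 Unifying optimal rules with three elementary methods

Let $t\ne u$ be real numbers. Let $\nu$ be a compactly supported law on $\mathbb R$ that is *nondegenerate*, meaning $\operatorname{Var}\nu>0$. Define

$$\mathrm{Grad}^t_i(F)=\partial_iF(t\mathbf 1),\qquad
\mathrm{Occ}^{t,u}_i(F)=\frac{F(t\mathbf 1+(u-t)e_i)-F(t\mathbf 1)}{u-t},\qquad
\mathrm{Reg}^\nu_i(F)=\frac{\operatorname{Cov}_{\nu^{\otimes n}}(z_i,F)}{\operatorname{Var}\nu}.$$

**Theorem 1.** *(Proof in Appendix A) For a rule that is tame or faithful, the following are equivalent.*

1. *The rule is split-optimal.*
2. *The rule satisfies (1).*
3. *For some compact interval $J$,*

$$a=\int\mathrm{Grad}^t\,d\rho(t)+\int\mathrm{Occ}^{t,u}\,dK(t,u)+\int\mathrm{Reg}^\nu\,d\Pi(\nu). \tag{3}$$

*Here $\rho$, $K$ and $\Pi$ are nonnegative measures of combined mass one. They are defined on $J$, on pairs of distinct points of $J$, and on nondegenerate laws on $J$, respectively. They are uniquely determined by the rule.*

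Theorem 1 and Proposition 1 show that every tame optimal rule has the form (3). A new perturbation scheme can change the three measures, but it cannot produce a fourth kind of rule.

| Methods | Ratio when $\kappa_i>0$ | Form (3) |
|---|---|---|
| Gradient×Input, LRP-$\epsilon$, Grad-CAM | $\kappa_i$ | $\mathrm{Grad}^1$ |
| Occlusion-1, Prediction Difference | $1$ | $\mathrm{Occ}^{1,0}$ |
| Integrated Gradients, Expected Gradients, DeepLIFT Rescale | $\kappa_i/\sum_j\kappa_j$ | $\int_0^1\mathrm{Grad}^t\,dt$ |
| Shapley value, Deep SHAP | $1/\#\{j:\kappa_j>0\}$ | $\int_0^1\mathrm{Reg}^{\mathrm{Bernoulli}(t)}\,dt$ |

*Table 2. Ten of the fourteen methods, read as in [1], that is, per baseline, per layer or on a surrogate where needed. The first row is expanded here at the zero baseline, while [1] expands it at the input. The other four methods allocate to unrelated variables or have model-dependent ratios.*

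## 4 Evaluating attribution methods

### 4.1 Rules that are both faithful and optimal

For a nondegenerate law $\nu$, let $l=l(\nu)$ and $r=r(\nu)$ be the least and greatest points of its support. Its *exponential family* is

$$\nu_\theta(dz)=\frac{e^{\theta z}\,\nu(dz)}{\int e^{\theta y}\,\nu(dy)},\qquad\theta\in\mathbb R .$$

The mean of $\nu_\theta$ increases from $l$ to $r$, with derivative $\operatorname{Var}\nu_\theta$. We represent each family by its *centred* member, the one with mean $(l+r)/2$.

Call a nonnegative measure $\Lambda$ on the centred laws on $[0,1]$ **admissible** if

$$\gamma(t):=\Lambda\{\nu:\ l(\nu)<t<r(\nu)\}\le1\quad\text{for almost every }t\in[0,1].$$

For such $\Lambda$, define

$$a^\Lambda_i(F)=\int_0^1\big(1-\gamma(t)\big)\,\partial_iF(t\mathbf 1)\,dt+\int\!\!\int_{-\infty}^{\infty}\operatorname{Cov}_{\nu_\theta^{\otimes n}}(z_i,F)\,d\theta\,d\Lambda(\nu). \tag{4}$$

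**Theorem 2.** *(Proof in Appendix B) For any rule $a$, the following are equivalent.*

1. *The rule is faithful and optimal.*
2. *The rule is faithful and split-optimal.*
3. *$a=a^\Lambda$ for an admissible $\Lambda$.*

*The measure $\Lambda$ is unique.*

Theorem 2 describes the whole intersection of the two notions of faithfulness. Each exponential family explains the output change from $l\mathbf 1$ to $r\mathbf 1$, and Integrated Gradients explains whatever the families leave uncovered.

The theorem assumes nothing about the sign or growth of the ratios. However, both terms of (4) are nonnegative when $F$ is nondecreasing in $z_i$ on $[0,1]^n$. So a faithful optimal rule never gives a negative score to such a variable, and all its ratios lie in $[0,1]$.

### 4.2 Metrics that select a faithful rule

The *diagonal* is the line $\{t\mathbf 1:t\in\mathbb R\}$. Mass on it does not affect a minimizer with prescribed total. Let $\mu_n^\Lambda$ be the restriction of

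$$\int\!\!\int_{-\infty}^\infty\nu_\theta^{\otimes n}\,d\theta\,d\Lambda(\nu)$$

to the complement of the diagonal.

**Theorem 3.** *(Proof in Appendix B) Fix an admissible $\Lambda$, a dimension $n\ge2$ and a mask distribution $\mu$ on $\mathbb R^n$. Then*

$$a^\Lambda(F)=a^\mu\big(F\mid F(\mathbf 1)-F(\mathbf 0)\big)\quad\text{for all polynomials }F$$

*if and only if $\gamma=1$ almost everywhere and, off the diagonal, $\mu$ is a positive multiple of $\mu^\Lambda_n$.*

Theorems 2 and 3 identify all families of metrics, one in each dimension, whose best complete attributions form a faithful rule. Off the diagonal, their masks must be exchangeable, confined to $[0,1]^n$, and conditionally i.i.d. from exponential families.

In particular, no $a^\Lambda$ is the minimizer under square removal, the perturbation used in the experiments of [1], because squares in an image are not exchangeable. Integrated Gradients has $\gamma=0$, so it is not the exact minimizer under any mask distribution.

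### 4.3 Evaluating existing and new rules

**Binary masks.** The only exponential family on $\{0,1\}$ is the Bernoulli family, for which $d\theta=dt/(t(1-t))$. A mask with $s$ ones, $0<s<n$, receives the weight

$$\int_0^1t^{s-1}(1-t)^{n-s-1}\,dt=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}.$$

This is the Shapley kernel of [3], [4].

**Masks with several levels.** Let $\Lambda$ be a unit mass at any finitely supported family with $l=0$ and $r=1$. Then $\gamma=1$ and $\mu_n^\Lambda$ is finite, so we obtain a faithful rule with an exact least-squares description. It uses only model values. Its completeness and the "if" part of Theorem 3 hold for all Lipschitz $F$ by the same proofs, so they apply to ReLU networks.

For example, the laws $\mathrm{Binomial}(k,t)/k$ give the discrete Aumann–Shapley rule [17]. This rule is Integrated Gradients applied to the Bernstein polynomial of $F$ of degree $k$ in each variable. It gives $x_1$ the share $\frac23-\frac1{6k}$ of $x_1^2x_2$, and tends to Integrated Gradients as $k\to\infty$.

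**Proportional rules.** The two faithful rows of Table 2 both allocate in proportion to a function of the degree. Optimality allows no third choice.

**Corollary 1.** *(Proof in Appendix B) Let $w_{i,\kappa}=\varphi(\kappa_i)/\sum_j\varphi(\kappa_j)$, where $\varphi(0)=0$ and $\varphi(k)>0$ for $k\ge1$. This rule is optimal if and only if it is Integrated Gradients or the Shapley value.*

**Ratios that depend on the dimension.** The classification also governs allocations designed for one large $n$.

**Corollary 2.** *(Proof in Appendix B) For all $d$ and $\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $w$ be a symmetric faithful allocation on $n$ variables with ratios in $[0,1]$. Suppose that $w$ is optimal or split-optimal in this one dimension. Then some $a^\Lambda$ has ratios within $\varepsilon$ of $w$ for all $|\kappa|\le d$.*

## 5 Conclusion

We have classified the symmetric Taylor allocations on which the principles of faithfulness and the infidelity metric agree. Optimality leaves three elementary methods. Faithfulness removes one of them and arranges the other two into (4). The results concern model-independent ratios and squared error. They do not cover ranking metrics such as deletion curves, and for unfaithful rules the converse in Theorem 1 is proved only for split-optimality.

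## Appendix A

We use two classical results.

- **Moment theorem** [18, Ch. 4]. Let $D$ be a linear functional on $\mathbb R[z_1,\dots,z_n]$ with $D[1]=1$, $D[Q^2]\ge0$ for all $Q$, and $|D[z^\kappa]|\le R^{|\kappa|}$. Then $D$ is integration against a unique probability measure on $[-R,R]^n$.
- **De Finetti's theorem** [19, Ch. 1]. An infinite exchangeable sequence in a compact metric space is conditionally i.i.d. given its limiting empirical law, which is then the common conditional law.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the contrasts, and put $q=z-\mathbf 1$. For a finite measure $\mu$ with finite moments, put $s(\mu)=\frac1{n-1}\int|Pz|^2d\mu$.

If $\mu$ is exchangeable, then $\int c\cdot z\,d\mu=0$ and $\int(c\cdot z)z\,d\mu=s(\mu)c$ for each contrast $c$. Hence

$$\int(c\cdot z)\big(F-F(\mathbf 1)-v\cdot q\big)\,d\mu=\int(c\cdot z)F\,d\mu-s(\mu)\,c\cdot v. \tag{5}$$

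For any mask distribution, $v$ is the minimizer for its own total exactly when the left side of (5) vanishes for all contrasts.

### Proof of Proposition 1

**Split-optimal rules.** Fix $n$ and rescale the $\mu_k$ so that $s(\mu_k)=1$. The vector

$$\eta_k=a(F)-a^{\mu_k}\Big(F\,\Big|\,\sum_ia_i(F)\Big)$$

is a contrast and tends to zero. The first-order condition gives

$$\Big|\int(c\cdot z)\big(F-F(\mathbf 1)-a(F)\cdot q\big)\,d\mu_k\Big|=\Big|\int(c\cdot z)(\eta_k\cdot z)\,d\mu_k\Big|\le(n-1)|c|\,|\eta_k|\to0 .$$

This holds for all $c$ and $F$, and the rule is symmetric. So the left side also tends to zero when $\mu_k$ is replaced by its average $\bar\mu_k$ over coordinate permutations. By (5),

$$c\cdot a(F)=\lim_k\int(c\cdot z)F\,d\bar\mu_k. \tag{6}$$

Both parts of (1) follow.

**Optimal rules.** Fix $n$ and let $B_k=(\int qq^\top d\mu_k)^{-1}$. Then $a^{\mu_k}(F)=B_k\int q\,(F-F(\mathbf 1))\,d\mu_k$, so

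$$a_i^{\mu_k}\big((B_kq)_jH\big)=\int(B_kq)_i(B_kq)_jH\,d\mu_k .$$

Divide by $\operatorname{tr}B_k$ and pass to a subsequence. We obtain a positive semidefinite matrix $B$ of trace one with the following property: the matrix

$$W(H)=\big[a_i((Bq)_jH)\big]_{i,j\le n}$$

is symmetric for all $H$, and positive semidefinite when $H$ is a square.

This property survives permutation of coordinates and averaging. We may therefore take $B=\alpha P+\beta(I-P)$ with $\alpha,\beta\ge0$. If $\alpha>0$, then

$$c^\top W(H)c'=\alpha\,c\cdot a\big((c'\cdot z)H\big),$$

which gives (1) in the first $n$ variables. We are done if this happens for infinitely many $n$.

Otherwise $\alpha=0$ for all large $n$. Put $\sigma_n=q_1+\dots+q_n$. Symmetry of $W(H)$ now says that $a_i(\sigma_nH)$ is the same for all $i\le n$. For $H$ in the first $p$ variables and $i\le p$, compare the indices $i$ and $p+1$:

$$a_i(\sigma_pH)+(n-p)\,a_i(q_{p+1}H)=a_{p+1}(q_{p+1}H).$$

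Since this holds for all large $n$,

$$a_i(q_{p+1}H)=0,\qquad a_i(\sigma_pH)=a_{p+1}(q_{p+1}H). \tag{7}$$

We claim that $a_i(q^\kappa)=0$ whenever $\kappa_j\ge1$ for some $j\ne i$, and we use induction on $\kappa_j$. The first identity in (7) is the case $\kappa_j=1$. If $\kappa_j>1$, put $H=q^{\kappa-e_j}$ in the second identity. Every term other than $a_i(q^\kappa)$ has exponent $\kappa_j-1$ at $j$ and vanishes. This proves the claim.

Taking $p=1$ and $H=q_1^k$ in (7) now gives $a_1(q_1^{k+1})=0$ for $k\ge1$. Thus $a(F)=\nabla F(\mathbf 1)$. For this rule $c\cdot a((c'\cdot z)H)=(c\cdot c')H(\mathbf 1)$, so (1) holds again. ∎

### Proof of Theorem 1

Proposition 1 gives $1\Rightarrow2$. Steps 1–4 prove $2\Rightarrow3$. A variable is called *fresh* if it is not $z_1$ and does not otherwise occur in the expression at hand.

**Step 1: a positive functional.** Define

$$D[H]=a_1\big((z_1-z_*)H\big),\qquad z_*\text{ fresh}.$$

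By symmetry, $D$ is well defined, linear, and invariant under permutations of $z_2,z_3,\dots$. Also $D[1]=1$.

Apply the inequality in (1) with $c=e_1-\frac1L(e_{j_1}+\dots+e_{j_L})$, where the indices $j_1,\dots,j_L$ are distinct and fresh. Since unrelated variables receive nothing, it reads

$$D[H^2]+\tfrac1L\,a_*(z_*H^2)\ge0 .$$

Letting $L\to\infty$ gives $D[H^2]\ge0$.

Adjoin a symbol $m$, and set $D[m^kH]=D[z_{j_1}\cdots z_{j_k}H]$ with distinct fresh variables. This is the limit obtained by replacing $m$ with the average of $L$ fresh variables, because terms with repeated indices contribute $O(1/L)$. The extended functional is therefore still nonnegative on squares, and it satisfies the Cauchy–Schwarz inequality.

**Step 2: recovering the rule.** Let $Q$ not involve $z_1$. Multiply the identity

$$z_1^k-z_{j_1}\cdots z_{j_k}=\sum_{h=1}^k(z_1-z_{j_h})\,z_1^{k-h}z_{j_1}\cdots z_{j_{h-1}}$$

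by $Q$ and apply $a_1$. This gives $a_1(z_1^kQ)=\sum_hD[z_1^{k-h}m^{h-1}Q]$. So for every univariate polynomial $g$,

$$a_1\big(g(z_1)Q\big)=\int_0^1D\big[g'(y_\lambda)\,Q\big]\,d\lambda,\qquad y_\lambda=m+\lambda(z_1-m). \tag{8}$$

**Step 3: bounding the moments.** We first show that $D[z_j^{2k}]=O(R^{2k})$ for some $R$ and all $j$. This is immediate for tame rules.

For faithful rules, $D[m^2]=a_1(z_1z_2z_3)=\frac13$. Moreover, (8) with $g=z^{2k-1}$ and $Q=1$ gives $\int_0^1D[y_\lambda^{2k-2}]\,d\lambda=\frac1{2k-1}$. By (8) and Cauchy–Schwarz,

$$|a_1(z_1^kz_2)|=k\,\Big|\int_0^1D[m\,y_\lambda^{k-1}]\,d\lambda\Big|\le\frac k{\sqrt{3(2k-1)}}\le k .$$

Completeness and symmetry give $D[z_j^{2k}]=1-a_1(z_1^{2k}z_2)\le2k+1$, both for $j=1$ and for $j\ge2$.

Now fix any polynomial $Q$ and let $b_k=D[z_j^{2k}Q^2]$. Cauchy–Schwarz gives

$$b_k^2\le b_{k-1}b_{k+1},\qquad b_k\le D[z_j^{4k}]^{1/2}D[Q^4]^{1/2}=O(R^{2k}).$$

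These force $b_1\le R^2b_0$. Iterating gives $D[z^{2\kappa}]\le R^{2|\kappa|}$, and so $|D[z^\kappa]|\le R^{|\kappa|}$.

**Step 4: identifying the three parts.** By the moment theorem and Kolmogorov's extension theorem, $D$ is the expectation for a random sequence $(U,Z_2,Z_3,\dots)$ in $J=[-R,R]$. The pairs $(U,Z_j)_{j\ge2}$ are exchangeable. By de Finetti's theorem, there is a random law $\nu$ such that the $Z_j$ are i.i.d. with law $\nu$ given $(U,\nu)$. The symbol $m$ becomes the mean of $\nu$.

Let $M$ be the law of $\nu$, and let $\hat Q(\nu)$ be the expectation of $Q$ when its variables are i.i.d. with law $\nu$. Then (8) becomes

$$a_1\big(g(z_1)Q\big)=\int S_\nu(g)\,\hat Q(\nu)\,dM,\qquad S_\nu(g)=\mathbb E\Big[\frac{g(U)-g(m)}{U-m}\,\Big|\,\nu\Big], \tag{9}$$

where the quotient means $g'(m)$ if $U=m$.

Apply the equality in (1) with $c=e_1-e_3$, $c'=e_2-e_4$ and $H=g(z_1)\,z_2\,Q(z_5,z_6,\dots)$. It states that $a_1((z_2-z_4)H)=a_2((z_1-z_3)H)$. By (9) and symmetry, this is

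$$\int S_\nu(g)\operatorname{Var}\nu\;\hat Q(\nu)\,dM=\int\operatorname{Cov}_\nu(z,g)\,\hat Q(\nu)\,dM .$$

The functions $\hat Q$ form an algebra. By Stone–Weierstrass, it is dense in the continuous functions on the compact space of laws on $J$. Hence, for $M$-almost every $\nu$ and all polynomials $g$,

$$S_\nu(g)\operatorname{Var}\nu=\operatorname{Cov}_\nu(z,g).$$

Let $\Pi$ be the restriction of $M$ to nondegenerate laws. On the remaining event, $\nu$ is a point mass $\delta_t$. There, let $K$ be the law of $(t,U)$ restricted to $\{U\ne t\}$, and let $\rho$ be the law of $t$ restricted to $\{U=t\}$. Now (9) is (3) for $i=1$ and product functions. Linearity and symmetry give (3) in general.

**Step 5: uniqueness.** In any representation (3), we have $a_1(z_1Q)=\int\hat Q\,dM$ for $Q$ not involving $z_1$, where $M$ is $\Pi$ plus a measure on point masses. So the rule determines $M$, and hence $\Pi$.

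Subtract the regression part, and apply the first coordinate of what remains to $(z_1-z_*)z_1^kz_{j_1}\cdots z_{j_h}$. The result is

$$\int t^{h+k}\,d\rho+\int t^hu^k\,dK.$$

These moments determine a compactly supported measure in $(t,u)$. Its parts on and off $\{u=t\}$ are $\rho$ and $K$.

**Step 6: $3\Rightarrow1$.** Fix $n$. The exchangeable measures

$$\mu^{t,u}=(u-t)^{-2}\sum_{i=1}^n\delta_{t\mathbf 1+(u-t)e_i},\qquad\mu^\nu=\nu^{\otimes n}/\operatorname{Var}\nu$$

satisfy

$$\int(c\cdot z)F\,d\mu^{t,u}=c\cdot\mathrm{Occ}^{t,u}(F),\qquad\int(c\cdot z)F\,d\mu^\nu=c\cdot\mathrm{Reg}^\nu(F).$$

Define the finite measures

$$\mu_k=\delta_{\mathbf 0}+\int\mu^{t,t+1/k}\,d\rho+\int_{|u-t|\ge1/k}\mu^{t,u}\,dK+\int_{\operatorname{Var}\nu\ge1/k}\mu^\nu\,d\Pi .$$

Each elementary score is bounded by the supremum of $|\partial_iF|$ on a fixed cube. For regression slopes, this follows from

$$\operatorname{Cov}(Z,g(Z))=\tfrac12\,\mathbb E\big[(Z-Z')(g(Z)-g(Z'))\big],$$

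where $Z'$ is an independent copy of $Z$. Dominated convergence gives $\int(c\cdot z)F\,d\mu_k\to c\cdot a(F)$.

Taking $F=z_1$ shows that $s(\mu_k)\to1$. Together with the atom at $\mathbf 0$, this makes $\mu_k$ a multiple of a mask distribution for large $k$. By (5), the minimizer $v_k$ with total $\sum_ia_i(F)$ satisfies $c\cdot v_k\to c\cdot a(F)$ for every contrast. Hence $v_k\to a(F)$. ∎

## Appendix B

### Proof of Theorem 2

**Equivalence of 1 and 2.** Proposition 1 and Theorem 1 give $1\Rightarrow2$.

Conversely, adding $T\delta_{\mathbf 0}$ to $\mu_k$ adds the penalty $T(F(\mathbf 1)-F(\mathbf 0)-\sum_iv_i)^2$ to a strictly convex quadratic. As $T\to\infty$, the unconstrained minimizer tends to $a^{\mu_k}(F\mid F(\mathbf 1)-F(\mathbf 0))$. Choose $T_k$ so that the error is at most $1/k$ on all monomials of degree at most $k$. Both minimizers are linear in $F$, so the measures $\mu_k+T_k\delta_{\mathbf 0}$ prove $2\Rightarrow1$.

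**Proof of $3\Rightarrow2$.** Formula (4) is (3) with $K=0$, $d\rho=(1-\gamma)\,dt$ and

$$\int h\,d\Pi=\int\!\!\int h(\nu_\theta)\operatorname{Var}\nu_\theta\,d\theta\,d\Lambda(\nu). \tag{10}$$

Since $\int\operatorname{Var}\nu_\theta\,d\theta=r-l$, the mass of $\Pi$ is $\int(r-l)\,d\Lambda=\int_0^1\gamma\,dt$. The combined mass is one, so $a^\Lambda$ is a tame rule, and it is split-optimal by Theorem 1.

Next, $\sum_i\operatorname{Cov}_{\nu_\theta^{\otimes n}}(z_i,F)=\frac d{d\theta}\hat F(\nu_\theta)$. Its integral over $\theta$ is

$$F(r\mathbf 1)-F(l\mathbf 1)=\int_l^r\frac d{dt}F(t\mathbf 1)\,dt.$$

The two terms of (4) therefore weight $\frac d{dt}F(t\mathbf 1)$ by $1-\gamma$ and $\gamma$. So $\sum_ia^\Lambda_i(F)=F(\mathbf 1)-F(\mathbf 0)$.

**Proof of $2\Rightarrow3$.** Take the representation (3), with $J=[-R,R]$ and $R\ge1$. Write $\nu(g)=\int g\,d\nu$.

**Step 1: completeness as a conservation law.** Draw an elementary method at random from (3). Attach to it a law $\nu$ and a functional $S$ on $C^1(J)$:

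- for a gradient, $\nu=\delta_t$ and $S(g)=g'(t)$;
- for an occlusion, $\nu=\delta_t$ and $S(g)=(g(u)-g(t))/(u-t)$;
- for a regression slope, $\nu$ is its law and $S(g)=\operatorname{Cov}_\nu(z,g)/\operatorname{Var}\nu$.

In all cases $S(z)=1$ and $|S(g)|\le\|g'\|_\infty$.

A *cylinder function* is $\Phi(\nu)=\phi(\nu(g_1),\dots,\nu(g_p))$, with $\phi$ and the $g_j$ continuously differentiable. Put

$$\partial\Phi=\sum_j\partial_j\phi\big(\nu(g_1),\dots,\nu(g_p)\big)\,S(g_j).$$

Completeness, applied to $F=\prod_jg_j(z_j)$, gives

$$\mathbb E[\partial\Phi]=\Phi(\delta_1)-\Phi(\delta_0) \tag{11}$$

when the $g_j$ are polynomials and $\phi$ is the product of its arguments. Repeating the $g_j$ and using linearity gives all polynomial $\phi$. Approximation in $C^1$ on compact sets then gives (11) for all cylinder functions.

Taking $\Phi=\phi(m)$, where $m=\nu(z)$, gives $\mathbb E[\phi'(m)]=\phi(1)-\phi(0)$. Thus $m$ is uniform on $[0,1]$.

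**Step 2: there are no occlusions.** Let $V(\nu)=\nu((z-m)^3)$. This is a cylinder function that vanishes on point masses. At $\nu=\delta_t$ we have $\partial V=S((z-t)^3)$, which is $0$ for a gradient and $(u-t)^2$ for an occlusion.

For a cylinder function $\Psi$, apply (11) to $\Phi=\varepsilon\arctan(V/\varepsilon)\,\Psi$. The right side is zero, so

$$\mathbb E\Big[\frac{\Psi\,\partial V}{1+V^2/\varepsilon^2}\Big]=O(\varepsilon).$$

Letting $\varepsilon\to0$ gives $\mathbb E[\Psi(\nu)\,\partial V\,\mathbf 1_{\{V=0\}}]=0$. Cylinder functions are dense in the continuous functions of $\nu$, so they determine finite signed measures. The identity therefore holds for every bounded Borel $\Psi$. Taking the indicator of the point masses gives $\int(u-t)^2\,dK=0$. Hence $K=0$.

**Step 3: invariance under tilting.** Define $dN=d\Pi/\operatorname{Var}\nu$ on the nondegenerate laws. This measure is finite on each set $\{\operatorname{Var}\nu\ge\varepsilon\}$. Let $\mathcal C$ consist of the cylinder functions that vanish on $\{\operatorname{Var}\nu<\varepsilon\}$ for some $\varepsilon>0$.

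Let $\Phi\in\mathcal C$. For a gradient, $\partial\Phi=\frac d{dt}\Phi(\delta_t)=0$. For a regression slope, $\partial\Phi\cdot\operatorname{Var}\nu=\frac d{d\theta}\Phi(\nu_\theta)\big|_{\theta=0}$. So (11) becomes

$$\int\frac d{d\theta}\Phi(\nu_\theta)\Big|_{\theta=0}\,dN=0. \tag{12}$$

We have

$$\nu_\theta(g)=\frac{\nu(ge^{\theta z})}{\nu(e^{\theta z})},\qquad\operatorname{Var}\nu_\theta\le e^{2R|\theta|}\operatorname{Var}\nu,$$

and the denominator is at least $e^{-R|\theta|}$. Hence $\nu\mapsto\Phi(\nu_\theta)$ also belongs to $\mathcal C$. Applying (12) to it shows that $\int\Phi(\nu_\theta)\,dN$ is constant in $\theta$. We may differentiate under the integral because, for bounded $\theta$, the derivative is bounded and supported in a fixed set of finite measure.

The class $\mathcal C$ contains every product of a cylinder function with a smooth cutoff of the variance. It therefore determines measures on the nondegenerate laws that are finite on each $\{\operatorname{Var}\nu\ge\varepsilon\}$. Thus $N$ is invariant under every map $\nu\mapsto\nu_\theta$.

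**Step 4: decomposition into families.** The functions $l$ and $r$ are semicontinuous and constant on each family. Let $h\ge0$ be Borel. Insert $\int\operatorname{Var}\nu_{-\theta}\,d\theta=r-l$, and use Tonelli's theorem and invariance:

$$\begin{aligned}
\int h\,d\Pi&=\int\!\!\int\frac{h(\nu)\operatorname{Var}\nu\,\operatorname{Var}\nu_{-\theta}}{r-l}\,dN\,d\theta\\
&=\int\Big[\int h(\nu_\theta)\operatorname{Var}\nu_\theta\,d\theta\Big]\frac{d\Pi(\nu)}{r-l}.
\end{aligned}$$

The bracket depends only on the family of $\nu$. The map sending $\nu$ to the centred member of its family is Borel, because the mean of $\nu_\theta$ is continuous in $(\nu,\theta)$ and strictly increasing in $\theta$. Let $\Lambda$ be the image of $d\Pi/(r-l)$ under this map. Then (10) holds.

By (10), the image of $\Pi$ under $m$ has density $\gamma(t)=\Lambda\{l<t<r\}$ on $\mathbb R$. Since $m$ is uniform on $[0,1]$ and $K=0$,

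$$d\rho(t)+\gamma(t)\,dt=\mathbf 1_{[0,1]}(t)\,dt .$$

Thus $\gamma=0$ almost everywhere outside $[0,1]$, so $\Lambda$-almost every law is supported in $[0,1]$. On $[0,1]$ we get $\gamma\le1$ almost everywhere and $d\rho=(1-\gamma)\,dt$. This is (4).

Finally, the rule determines $\Pi$ by Theorem 1. Any $\Lambda$ satisfying (10) is the image of $d\Pi/(r-l)$ under the centring map, so $\Lambda$ is unique. ∎

### Proof of Theorem 3

**Sufficiency.** Rescale $\mu$ so that it equals $\mu_n^\Lambda$ off the diagonal. It is exchangeable, and (4) with $\gamma=1$ gives $\int(c\cdot z)F\,d\mu=c\cdot a^\Lambda(F)$. Taking $F=z_1$ gives $s(\mu)=1$. By (5), the complete vector $a^\Lambda(F)$ is the constrained minimizer.

**Necessity.** Rescale so that $s(\mu)=1$, and let $\bar\mu$ be the average of $\mu$ over coordinate permutations. Equation (6), for the constant sequence $\mu$, gives

$$Pa^\Lambda(F)=\int Pz\,F\,d\bar\mu. \tag{13}$$

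Take $F=(z_1-z_2)H$ and pair (13) with $e_1-e_2$. By (4),

$$\int(z_1-z_2)^2H\,d\bar\mu=2\int_0^1(1-\gamma(t))\,H(t\mathbf 1)\,dt+\int(z_1-z_2)^2H\,d\mu_n^\Lambda .$$

The right side is integration against a finite measure of compact support. Such a measure is determined by its moments among all nonnegative measures, so the two measures are equal. The one on the left gives no mass to the diagonal, so $\gamma=1$ almost everywhere. Repeating this for all pairs of coordinates gives $\bar\mu=\mu_n^\Lambda$ off the diagonal.

It remains to show that $\mu=\bar\mu$ there. Write $d\mu=h\,d\bar\mu$ and $\Gamma=\int(Pz)(Pz)^\top d\mu$. Substitute

$$a^\Lambda(F)=Pa^\Lambda(F)+\frac{F(\mathbf 1)-F(\mathbf 0)}n\,\mathbf 1$$

into the first-order condition for $\mu$, and use (13). For fixed vectors $\xi_0,\xi_1$, this gives

$$\int\big(h(z)Pz-\Gamma Pz\big)F\,d\bar\mu=\xi_0F(\mathbf 0)+\xi_1F(\mathbf 1)$$

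for all polynomials $F$. Both sides are integration against compactly supported vector measures. Hence $\Gamma Pz=h(z)Pz$ for $\mu_n^\Lambda$-almost every $z$.

The set of $z$ for which $Pz$ lies in an eigenspace of $\Gamma$ is closed and contains the diagonal. Its complement is $\mu^\Lambda_n$-null, so it is $\nu^{\otimes n}$-null for some nondegenerate $\nu$. The set therefore contains $(\operatorname{supp}\nu)^n$. In particular it contains $t\mathbf 1+(u-t)e_i$ for some $t\ne u$ and every $i$.

Thus every $Pe_i$ is an eigenvector of the symmetric matrix $\Gamma$. No two of these vectors are orthogonal, so they share one eigenvalue. They span the contrasts and $\operatorname{tr}\Gamma=n-1$, so $\Gamma=P$. Hence $h=1$ almost everywhere off the diagonal. ∎

### Proof of Corollary 1

Integrated Gradients is (4) with $\Lambda=0$, and the Shapley value is (4) with a unit mass at the Bernoulli family. So both are optimal.

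Conversely, normalize $\varphi(1)=1$. Apply (2) with $\kappa_1=k\ge1$, $\kappa_2=1$, and $p$ further variables of degree one. Rearranging gives

$$\frac{\varphi(k)}{p+\varphi(k)+\varphi(2)}-\frac1{p+\varphi(k+1)+1}-\frac{\varphi(k)-1}{p+\varphi(k)+2}=0 .$$

This holds for all integers $p\ge0$, and hence as an identity of rational functions.

If $\varphi(k)=1$ for all $k\ge1$, the rule is the Shapley value. Otherwise, for some $k$, all three residues are nonzero. The three poles must then coincide, so $\varphi(2)=2$. With this value, the identity gives $\varphi(k+1)=\varphi(k)+1$ for every $k\ge1$. Thus $\varphi(k)=k$, and the rule is Integrated Gradients. ∎

### Proof of Corollary 2

We first check that such an allocation satisfies (1) in its own $n\ge2$ variables. In the split-optimal case, this follows from (6).

In the optimal case, it suffices to exclude $\alpha=0$ in the proof of Proposition 1. If $\alpha=0$, the $n$ scores of $\sigma_nq_1$ are equal. By completeness they sum to $-n$, so each is $-1$. However, symmetry and faithfulness give

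$$a_2(\sigma_nq_1)=a_2(q_1q_2)=-\tfrac12,$$

a contradiction.

Suppose now that the corollary fails for some $d$ and $\varepsilon$, along a sequence $n\to\infty$. The ratios lie in $[0,1]$, so along a subsequence every ratio converges. The limit is a faithful rule. It satisfies (1), because each instance of (1) involves only finitely many ratios. By Theorems 1 and 2, the limit is some $a^\Lambda$.

Up to renaming variables, there are only finitely many pairs $(i,\kappa)$ with $|\kappa|\le d$. The convergence is therefore uniform over them, which contradicts the choice of the sequence. ∎
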